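\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{Geometric Sequences Modulo One Are Capacity-Achieving Modulators for Almost Every Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter $\theta$ is sent over the additive white Gaussian noise channel by transmitting $f(\beta^t\theta \bmod 1)$, $t=0,\ldots,n-1$, where $f$ is an increasing function with mild bounds on its derivative. For integer $\beta$ and linear $f$, this is the saw-tooth modulator, which admits no consistent estimator at any SNR. We prove that for almost every real $\beta>1$ and uniformly distributed $\theta$, there is a sharp threshold at $\ln\beta=I$, where $I$ is the mutual information of one channel use with a uniform phase. If $\ln\beta<I$, an error of order $\beta^{-n}$ is attainable, and errors that are larger by an exponential factor have exponentially small probability. If $\ln\beta>I$, no estimator attains any exponential accuracy. The same threshold governs the exponential accuracy of the fully explicit modulator $f(\theta^t\bmod 1)$ for typical $\theta>1$, with $\ln\theta$ in place of $\ln\beta$. When $f$ is the Gaussian quantile function, $I$ is the channel capacity. Thus, at every SNR, a scalar recursion with no codebook attains every weak-noise rate below capacity. The proof uses Fourier duality to reduce list decoding to Shmerkin's theorem on self-similar measures.
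\end{abstract}

\section{Introduction}

Suppose that a real parameter $\theta$ has to be communicated over the additive white Gaussian noise (AWGN) channel
\begin{equation}
y_t=u_t+z_t,\qquad t=0,1,\ldots,n-1,
\end{equation}
where the inputs $u_t$ depend on $\theta$ and have average power $Q$, and the $z_t$ are independent $\calN(0,\sigma^2)$ variables. Let $\gamma=Q/\sigma^2$ be the signal-to-noise ratio (SNR) and $C=\frac12\ln(1+\gamma)$ the capacity. A non-linear modulator can make the estimation error exponentially small in $n$, at the price of occasional gross errors, called anomalies \cite[Chap.\ 8]{WJ65}. We say that a {\em weak-noise rate} $R$ is achieved if the probability of the anomaly event $\{|\hat\theta-\theta|>e^{-nR}\}$ tends to zero. For uniformly distributed $\theta$, Fano's inequality excludes $R>C$. Every $R<C$ is achieved by quantizing $\theta$ and using a good channel code; see \cite{me19} for the trade-off with the anomaly exponent.

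Chaotic modulation grew out of the hope that simple dynamics could replace the code. One takes $\theta$ as the initial state of an expanding map and transmits its orbit \cite{CW98}, \cite{VC03}. If the Lyapunov exponent is $\lambda$, the signal resolves $\theta$ to within $e^{-n\lambda}$, and one would like to retain this resolution in noise whenever $\lambda<C$.

The known results mostly point the other way. Hen and Merhav \cite{HM04} bounded the threshold SNR from below in terms of $\lambda$. Lalley \cite{Lalley99} and Lalley and Nobel \cite{LN06} showed that homoclinic pairs make it impossible to remove Gaussian noise from the orbits of hyperbolic systems. The starting point of the present work is the paper of Merhav \cite{me23}, which studies piece-wise linear maps of the unit interval. It finds that, at high SNR, transmitting the state loses at least $\mu=\frac12\ln(2\pi e/12)$ relative to $C$. It also approaches $C$ by transmitting the itinerary of the orbit. That scheme, however, quantizes $\theta$ and assigns an independent random initial state to each of the exponentially many grid points. It therefore contains a random codebook, and it leaves open whether the dynamics alone can do the job.

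Several other recursive constructions are related. Random tree codes \cite{SM06} and spinal codes \cite{BIPS12} achieve capacity, using random labels or random hash functions. The chaos-based codes of \cite{TE19} are anytime reliable under sufficient conditions on the noise. Moore and Schulman \cite{MS14} build tree codes from a geometric sequence, subject to a conjecture on exponential sums.

In this paper we show that a small change in the saw-tooth modulator suffices. The saw-tooth signal is a function of $r^t\theta\bmod 1$, where $r$ is an integer. We keep this formula and replace $r$ by a real number $\beta$. In other words, we iterate $s_{t+1}=\beta s_t$ on the real line and reduce modulo one only at the output. For almost every $\beta$, the best weak-noise rate is then $\ln\beta$ if $\ln\beta<I$, and zero if $\ln\beta>I$. Here $I$ is a single-letter mutual information, which equals $C$ for a suitable output map. The choice of $\beta$ can also be avoided: the recursion $s_{t+1}=s_0s_t$, which generates the powers of $\theta$, has the same threshold for typical $\theta$. We know of no earlier coding theorem for either sequence.

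The main difficulty is that the whole code is specified by one real number, so its codewords are far from pairwise independent. We work instead with the dual object, the set of integer polynomials that are small at $\beta$. By Parseval's identity, the number of parameter values that fit the channel output is controlled by the concentration of a random polynomial evaluated at $\beta$. Shmerkin's theorem on self-similar measures \cite{Shmerkin19}, which follows Hochman's work \cite{Hochman14}, determines this concentration exactly in the exponent.

Some supporting ideas are borrowed. The Parseval step is related to masking with small-bias sets \cite{DS05}. The passage from short windows to the whole signal follows the local entropy averages of \cite{HS12}. The distance estimate is an Erd\H{o}s--Kahane argument \cite{Erdos40}, \cite{Kahane71}. The principle that short lists and linear distance give unique decoding appears, for linear codes, in \cite{PSW25}.

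The paper proceeds as follows. Section \ref{sys} defines the modulators and states the results. Section \ref{properties} collects properties of the signals. Section \ref{list} proves a list decoding theorem for general memoryless channels. Sections \ref{direct} and \ref{converse} treat the two sides of the threshold for a fixed slope, and Section \ref{powers} treats the powers of $\theta$.

\section{The System Setting and the Main Results}
\label{sys}

Let $\T=\mathbb{R}/\mathbb{Z}$. For real $s$, let $\{s\}$ be its fractional part and $|s|_\T$ its distance to the nearest integer. The Euclidean norm is $\|\cdot\|$, and $|S|$ is the Lebesgue measure of a set $S$. The letters $A$ and $c$ denote positive constants that may change from line to line and do not depend on time indices or on the number of observations.

An {\em output map} is a continuously differentiable function $f$ on $(0,1)$ with $\int_0^1f^2=Q$ such that, for some $K$,
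\begin{equation}
\label{fcond}
\frac1K\le f'(v)\le\frac{K}{v(1-v)},\qquad 0<v<1.
\end{equation}
We set $f(0)=0$; this value plays no role. Define
\begin{equation}
I=I(V;f(V)+Z)\le C,
\end{equation}
where $V$ is uniform on $[0,1)$ and $Z\sim\calN(0,\sigma^2)$ is independent of $V$. One example is the linear map $\sqrt{12Q}(v-\frac12)$ of \cite{me23}. For this map, the entropy power inequality gives $I\ge\frac12\ln(1+e^{-2\mu}\gamma)\ge C-\mu$. Another is $f=\sqrt{Q}\,\Phi^{-1}$, where $\Phi$ is the standard normal distribution function, and then $I=C$. It satisfies (\ref{fcond}) because $1/f'$ is positive, bounded and concave.

The channel input is $u_t=f(\{s_t\})$, where $s_0=\theta$ and the state obeys one of the recursions
\begin{align}
s_{t+1}&=\beta s_t, & s_t&=\beta^t\theta, & \theta&\in[0,1),\label{lin}\\
s_{t+1}&=s_0s_t, & s_t&=\theta^{t+1}, & \theta&\in[a,a'],\label{pow}
\end{align}
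with $\beta>1$ and $1<a<a'$. We write $\lambda=\ln\beta$. An estimator $\hat\theta_n$ is based on the first $n$ channel outputs and may use private randomization.

\begin{theorem}
\label{thm1}
For Lebesgue-almost every $\beta>1$, the following holds for every output map and every $\sigma>0$. Use the recursion (\ref{lin}), with $\theta$ uniform on $[0,1)$.
\begin{enumerate}
\item[(a)] If $\lambda<I$, there are estimators such that
\begin{equation}
\label{tail}
\Pr\{|\hat\theta_n-\theta|>z\beta^{-n}\}\le Az^{-c}\qquad\mbox{for all }n\ge1,\ z\ge1.
\end{equation}
For every $p>0$, the same bound with an added term $An^{-p}$ is attained with polynomially many arithmetic operations on reals and evaluations of two fixed functions.
\item[(b)] If $\lambda>I$ and $R>0$, or if $R>\lambda$, then all estimators satisfy $\Pr\{|\hat\theta_n-\theta|\le e^{-nR}\}\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}
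\label{thm2}
Use the recursion (\ref{pow}), with any output map and any $\sigma>0$.
\begin{enumerate}
\item[(a)] If $\ln a'<I$ and $0<\eta<1$, there are estimators with the following property. For almost every $\theta\in[a,a']$, there is $c(\theta)>0$ such that for all large $n$,
\begin{equation}
\Pr\{|\hat\theta_n-\theta|>\theta^{-(1-\eta)n}\mid\theta\}\le e^{-c(\theta)n}.
\end{equation}
\item[(b)] If $\ln a>I$ and $\theta$ is uniform on $[a,a']$, then for every $R>0$, all estimators satisfy $\Pr\{|\hat\theta_n-\theta|\le e^{-nR}\}\to0$.
\end{enumerate}
\end{theorem}

{\em Discussion.} Take $f=\sqrt Q\,\Phi^{-1}$. The threshold in Theorem \ref{thm1} is then $\gamma=\beta^2-1$, which is Shannon's limit. Given $0<R<C$, choose a typical $\beta$ with $R<\lambda<C$. By (\ref{tail}), the rate $R$ is achieved with anomaly probability at most $Ae^{-c(\lambda-R)n}$. Outside the anomaly event, any convex even cost $\rho$ of the error is at most $\rho(e^{-nR})$. Theorem \ref{thm2} achieves the same rate with a completely specified modulator: choose $R<\ln a<\ln a'<C$ and map the parameter affinely onto $[a,a']$.

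The criterion in \cite{me23} is the worst case over $\theta$. It is met if the two ends share one uniform dither $W\in[0,1]$ and start (\ref{lin}) from $s_0=(\theta+W)/2$. For every $\theta$, this initial state has density at most $2$ on $[0,1]$. Hence (\ref{tail}) holds uniformly in $\theta$, with the probability taken also over $W$.

The results have some limitations. The state $s_t$ is unbounded, so our modulators lie outside the class considered in \cite{me23}. Theorem \ref{thm1} does not exhibit a particular good slope. The anomaly exponents are positive, but we do not claim that they are optimal. Parts (b) do not exclude subexponential convergence, and the case $\lambda=I$ is not settled.

\section{Properties of the Signals}
\label{properties}

\noindent
1.~{\em Distribution of the phases, and power.}
Let $\theta$ be uniform on its range. Under either recursion, $s_t$ has a density that is non-increasing on its support and is at most $Ae^{-ct}$. Summing over integer translates, we find that $\{s_t\}$ has density at most $1+Ae^{-ct}$. In particular, the mean transmitted energy is at most $nQ+O(1)$. By the theorems of Weyl and Koksma \cite[Chap.\ 1, Sect.\ 4]{KN74}, the sequence $\{s_t\}$ is uniformly distributed in $[0,1)$ for almost every $\theta$.

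\medskip\noindent
2.~{\em Nearby orbits give nearby signals.}
Fix $\epsilon>0$ and consider $\ell$ consecutive times, where $\ell$ is large. By item 1, except with probability $A\ell e^{-\epsilon\ell}$,
\begin{equation}
\label{away}
|s_t|_\T\ge2e^{-\epsilon\ell}\quad\mbox{at all of these times.}
\end{equation}
Suppose that (\ref{away}) holds and that another orbit satisfies $|s_t^*-s_t|\le Ae^{-2\epsilon\ell}$ at these times. Then $f'\le2Ke^{\epsilon\ell}$ between $\{s_t\}$ and $\{s_t^*\}$. The two signal vectors therefore satisfy
\begin{equation}
\label{close}
\|u^*-u\|\le A\sqrt{\ell}\,e^{-\epsilon\ell}.
\end{equation}

\medskip\noindent
3.~{\em Integer slopes fail.}
This item is included only for comparison. It is an instance of the mechanism in \cite{Lalley99}. Let $\beta=r$ be an integer and $f$ the linear map, and reveal to the receiver all base-$r$ digits of $\theta$ after the $k$-th. Adding one, modulo $r$, to the $i$-th digit changes the signal by a vector $e_i$ with $\|e_i\|^2\le12Q\sum_{j\ge0}r^{-2j}\le16Q$. By convexity, the likelihood ratios of these $k$ altered words against the true word sum to at least $k\exp\{(Z\cdot\bar e-8Q)/\sigma^2\}$. Here $Z$ is the noise vector and $\bar e$ is the average of the $e_i$, so $Z\cdot\bar e$ has variance at most $16Q\sigma^2$. The posterior probability of the true word thus tends to zero in probability as $k\to\infty$, uniformly in $n$. Hence no estimator is consistent, at any SNR.

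\medskip\noindent
4.~{\em Separated slopes.}
Call $\beta>1$ {\em separated} if for every integer $H$ there is $K_H$ such that
\begin{equation}
\label{sep}
|P(\beta)|\ge e^{-K_Hn}
\end{equation}
for all $n\ge1$ and all non-zero integer polynomials $P$ of degree less than $n$ with coefficients in $[-H,H]$. A separated number is transcendental. Almost every $\beta>1$ is separated. This is standard (cf.\ \cite{Hochman14}), and Appendix A contains a proof.

\medskip\noindent
5.~{\em Random polynomials are rarely small.}
We use the following result of Shmerkin \cite[Theorem 6.2]{Shmerkin19}. Let $D_0,D_1,\ldots$ be i.i.d.\ real random variables that take finitely many values, with probabilities $p_k$. Let $0<\varrho<1$, and let $\Lambda$ be the law of $\sum_{i\ge0}\varrho^iD_i$. Assume exponential separation: for some $K_0$ and infinitely many $j$, the sums $\sum_{i<j}\varrho^id_i$ formed from distinct strings of values are at least $e^{-K_0j}$ apart. Then for every $q>1$,
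\begin{equation}
\label{shm}
\liminf_{m\to\infty}\frac{-\log_2\sum_E\Lambda(E)^q}{(q-1)m}
=\min\left\{1,\frac{\ln\sum_kp_k^q}{(q-1)\ln\varrho}\right\},
\end{equation}
where $E$ runs over the dyadic intervals of length $2^{-m}$.

\begin{lemma}
\label{poly}
Let $\beta$ be separated and fix positive integers $B,N$. For $\xi\in\{-N,\ldots,N\}^B$, let $a_\xi\ge0$ be weights, not all zero, and let $P_\xi=\sum_{t=0}^{B-1}\xi_t\beta^t$. Then, as $j\to\infty$,
\begin{equation}
\sum_{\xi^0,\ldots,\xi^{j-1}}\ \prod_{i<j}a_{\xi^i}\cdot
\mathbf{1}\Big\{\Big|\sum_{i<j}\beta^{iB}P_{\xi^i}\Big|\le1\Big\}
\le e^{o(j)}\max\Big\{\beta^{-B}\sum_\xi a_\xi,\ \max_\xi a_\xi\Big\}^j.
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, assume $\sum a_\xi=1$. Put $p_*=\max a_\xi$; the case $p_*=1$ is trivial. The numbers $P_\xi$ are distinct. Let $D_i=P_\xi$ with probability $a_\xi$, and let $\varrho=\beta^{-B}$. Sums formed from distinct strings of length $j$ differ by $\varrho^{j-1}P(\beta)$, where $P\ne0$ is an integer polynomial of degree less than $jB$ with coefficients in $[-2N,2N]$. So (\ref{sep}) gives exponential separation.

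Since $\sum p_k^q\le p_*^{q-1}$, the right side of (\ref{shm}) is at least $d=\min\{1,\ln p_*/\ln\varrho\}$. As $q$ is arbitrarily large, every interval of length $x$ has $\Lambda$-measure at most $x^{d-o(1)}$ as $x\to0$. After reversing the order of the blocks, the left side of the lemma equals
\[
\Pr\Big\{\Big|\sum_{i<j}\varrho^iD_i\Big|\le\varrho^{j-1}\Big\}
\le\Lambda([-A\varrho^j,A\varrho^j])\le e^{o(j)}\varrho^{jd}.
\]
Finally, $\varrho^d=\max\{\varrho,p_*\}$.
\end{proof}

\noindent
6.~{\em Distant parameters give distant signals.}
Call a real sequence $(d_t)_{t<n}$ {\em $(\tau,\nu)$-sparse} if $|d_t|_\T>\tau$ for at most $\nu n$ values of $t$. The next lemma is proved in Appendix B.

\begin{lemma}
\label{dist}
(i) For almost every $\beta>1$, there are $\tau,\nu>0$ such that for all large $n$, no $h$ with $\beta^{-n/2}\le|h|\le3$ makes $(h\beta^t)_{t<n}$ $(\tau,\nu)$-sparse.

(ii) Given $1<a<a'$ and $0<\eta<1$, there are $\tau,\nu>0$ such that for almost every $\theta\in[a,a']$ and all large $n$, no $\theta'\in[a,a']$ with $|\theta'-\theta|\ge\theta^{-(1-\eta)n}$ makes $(\theta^{t+1}-\theta'^{\,t+1})_{t<n}$ $(\tau,\nu)$-sparse.
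\end{lemma}

If two orbits of length $n$ avoid the integers and their difference is not $(\tau,\nu)$-sparse, then (\ref{fcond}) gives
\begin{equation}
\label{far}
\|u-u'\|^2\ge n\nu\tau^2/K^2.
\end{equation}
Theorem \ref{thm1} will be proved for every separated $\beta$ that satisfies Lemma \ref{dist}(i).

\section{Localizing the Initial State}
\label{list}

This section applies to a general memoryless channel with input $v\in\T$ and output $y\in\calY$. Let $P_Y$ be the output law for a uniform input, and let $w(v,y)$ be the transition density with respect to $P_Y$, so that $\int_\T w(v,y)\dd v=1$. We assume that
\[
I=\iint w\ln w\dd v\dd P_Y<\infty
\]
and that $v\mapsto w(v,\cdot)$ is continuous in $L^1(P_Y)$ at almost every $v$. The channel $v\mapsto f(v)+Z$ has these properties. We write $w_L$ for the density of $L$ channel uses, and
\[
I_*=\min\{I,\lambda\},\qquad \bb=(1,\beta,\ldots,\beta^{L-1}).
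\]

A change of the state by $h$ moves the phases in a window of $L$ times by $h\bb$. The following lemma, which is the central step, constructs a score that behaves like a probability density in this direction and is large at the true phases.

\begin{lemma}
\label{score}
Let $\beta$ be separated and $\epsilon>0$. There is $K_1$ such that for arbitrarily large $L$, there is a function $\varphi:\T^L\times\calY^L\to(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] $\ln\varphi$ is bounded, and $|\ln\varphi(v,y)-\ln\varphi(v',y)|\le K_1\sum_t|v_t-v_t'|_\T$.
\item[(ii)] $\int_H\varphi(v+h\bb,y)\dd h\le1$ for all $v,y$ and every interval $H$ of length at most one.
\item[(iii)] $\E\ln\varphi(V,Y)\ge L(I_*-\epsilon)$, where $V$ is uniform on $\T^L$ and $Y$ is its channel output.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\epsilon'=\epsilon/4$. For a block of $B$ letters, let $m_0=\min\{w_B,e^{BI}\}$. The law of large numbers in $L^1$ gives $\E\ln m_0=BI-o(B)$. Fix $B$ with $\E\ln m_0>B(I-\epsilon')$ and $\ln4\le B\epsilon'$. Let
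\[
m(\cdot,y)=1+F_N*m_0(\cdot,y),
\]
where $F_N$ is the Fej\'er kernel on $\T^B$ with frequencies in $\{-N,\ldots,N\}^B$. Then
\begin{equation}
\label{mb}
1\le m\le2e^{BI},\qquad\int m(v,y)\dd v\le2.
\end{equation}
As $N\to\infty$, $m\to1+m_0$ in $L^1(\mathrm{d}v\dd P_Y^B)$. The joint law of input and output is absolutely continuous with respect to this measure, so the convergence also holds in probability. By bounded convergence, we can fix $N$ with $\E\ln m\ge B(I-\epsilon')$. For each $y$, $m$ is a trigonometric polynomial whose coefficients $\hat m(\xi,y)$ are bounded by $2$. Hence $\ln m$ is Lipschitz in $v$, with a constant that depends only on $B$ and $N$.

Let $L=jB$. Split $v$ and $y$ into blocks $v^i,y^i$, and define
\[
M(v,y)=\prod_{i<j}m(v^i,y^i),\qquad
\Psi(v,y)=\int_{-1}^1M(v+h\bb,y)\dd h,\qquad
\varphi=\frac M\Psi.
\]
Both $\ln M$ and $\ln\Psi$ inherit the Lipschitz constant of $\ln m$, which gives (i). For $h\in H$, we have $\Psi(v+h\bb,y)\ge\int_HM(v+h'\bb,y)\dd h'$, which gives (ii).

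For (iii), consider the autocorrelation
\[
G(x)=\iint m(v,y)\,m(v+x,y)\dd v\dd P_Y^B(y)=\sum_\xi a_\xi e^{2\pi\mathrm{i}\,\xi\cdot x},
\]
where $a_\xi=\int|\hat m(\xi,y)|^2\dd P_Y^B(y)$. It is positive, and (\ref{mb}) gives
\[
0\le a_\xi\le4,\qquad\sum_\xi a_\xi=G(0)\le4e^{BI}.
\]
Let $\chi(h)=\sin^2(\pi h/2)/h^2$. This function is non-negative and integrable, it is at least one on $[-1,1]$, and its Fourier transform vanishes outside $[-1,1]$. Since the blocks integrate separately,
\begin{align}
\iint M\Psi\dd v\dd P_Y^L
&\le\int_{\mathbb{R}}\chi(h)\prod_{i<j}G\big(h\beta^{iB}(1,\beta,\ldots,\beta^{B-1})\big)\dd h\nonumber\\
&\le A\sum_{\xi^0,\ldots,\xi^{j-1}}\ \prod_{i<j}a_{\xi^i}\cdot
\mathbf{1}\Big\{\Big|\sum_{i<j}\beta^{iB}P_{\xi^i}\Big|\le1\Big\}\nonumber\\
&\le e^{o(j)}\,4^j\,e^{L(I-I_*)}\ \le\ e^{L(I-I_*+2\epsilon')}
\label{second}
\end{align}
for all large $j$. The last line uses Lemma \ref{poly}. By Jensen's inequality, $\E\ln(M\Psi/w_L)$ is at most the logarithm of the left side of (\ref{second}). Therefore,
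\begin{align*}
\E\ln\varphi&=2\E\ln M-\E\ln w_L-\E\ln(M\Psi/w_L)\\
&\ge2L(I-\epsilon')-LI-L(I-I_*+2\epsilon')=L(I_*-\epsilon).\qedhere
\end{align*}
\end{proof}

We now combine the scores of successive windows. To cover both recursions, let $J$ be a half-open interval of length one. Call $C^2$ functions $g_0,g_1,\ldots$ on $J$ a {\em $(\beta,\delta)$-regular family} if
\begin{equation}
\label{regular}
g_0(s)=s,\qquad|g_{t+1}'/g_t'-\beta|\le\delta,\qquad|g_t''|\le\delta(g_t')^2.
\end{equation}
The family $g_t(s)=\beta^ts$ is regular for every $\delta$. Put $\beta_-=(1+\beta)/2$; we always assume $\delta\le\min\{\frac14,\beta-\beta_-\}$.

Let $\calD_k$ be the partition of $J$ into the maximal dyadic subintervals $D$ with $|g_k(D)|\le1$. We call these intervals cells. The partitions are nested, and $\calD_0=\{J\}$. By (\ref{regular}), $g_k'$ varies on an interval $E$ by a factor of at most $e^{\delta|g_k(E)|}$. A cell $D\ne J$ lies in a subinterval $E$ of its dyadic parent with $|g_k(E)|=1$, so $|g_k(D)|\ge e^{-\delta}/2$. Thus
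\begin{equation}
\label{cells}
\tfrac13\le|g_k(D)|\le1\qquad\mbox{for all }D\in\calD_k.
\end{equation}

\begin{theorem}
\label{thm3}
Let $\beta$ be separated, let the channel satisfy the assumptions of this section, and let $\epsilon>0$. There are $\delta,A,c>0$ with the following property. Let $(g_t)$ be any $(\beta,\delta)$-regular family, let $s$ be uniform on $J$, and let $Y^n$ be the output for the inputs $\{g_t(s)\}$, $t<n$. Then there are sets $S(y^n)$, each a union of cells of $\calD_n$, such that
\begin{equation}
|S(y^n)|\le Ae^{-n(I_*-\epsilon)}\quad\mbox{for all }y^n,\qquad
\Pr\{s\notin S(Y^n)\}\le Ae^{-cn}.
\end{equation}
\end{theorem}

\begin{proof}
We prove the claim with $3\epsilon$ in place of $\epsilon$. Take $K_1$ from Lemma \ref{score} and put $K_2=K_1/(\beta_--1)$. Fix $L$ and $\varphi$ as in that lemma, with $\epsilon L\ge K_2+6$. The constant $\delta$ is chosen last.

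Let $\bg_k(s)=(g_k(s),\ldots,g_{k+L-1}(s))$, viewed as a point of $\T^L$. By Cauchy's mean value theorem, if $h=g_k(s)-g_k(s')$, then
\begin{equation}
\label{linearize}
\bg_k(s)=\bg_k(s')+h\bb+O(\delta|h|),
\end{equation}
where the implied constant depends only on $\beta$ and $L$. Also, for an integer $r\ge0$, the oscillations of the coordinates of $\bg_k$ on a cell of $\calD_{k+L+r}$ sum to at most $\beta_-^{-r}/(\beta_--1)$.

Let $p=\lfloor n/L\rfloor$. For $i<p$, let $y^{(i)}=(y_{iL},\ldots,y_{iL+L-1})$ and
\[
T_i(s)=\ln\varphi(\bg_{iL}(s),y^{(i)}).
\]
Let $\bar T_i(s)$ be the value of $T_i$ at the midpoint of the cell of $\calD_{(i+1)L}$ that contains $s$. Then $|\bar T_i-T_i|\le K_2$. Define
\begin{equation}
\label{Sdef}
S(y^n)=\Big\{s\in J:\ \sum_{i<p}\bar T_i(s)\ge pL(I_*-2\epsilon)\Big\}.
\end{equation}
This is a union of cells of $\calD_n$.

\smallskip
{\em The size of $S$.}
Fix $D\in\calD_{iL}$ and $s'\in D$. If $s$ is uniform on $D$, then $h=g_{iL}(s)-g_{iL}(s')$ ranges over an interval of length at most one. By (\ref{cells}), its density is at most $3e^\delta<4$. For small $\delta$, (\ref{linearize}) and Lemma \ref{score}(i) give
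\[
e^{T_i(s)}\le2\varphi(\bg_{iL}(s')+h\bb,y^{(i)}).
\]
By Lemma \ref{score}(ii), the average of $e^{\bar T_i}$ over $D$ is therefore at most $8e^{K_2}\le e^{\epsilon L}$. The functions $\bar T_0,\ldots,\bar T_{i-1}$ are constant on $D$. Integrating out the factors from last to first yields $\int_J\exp(\sum_{i<p}\bar T_i)\le e^{\epsilon pL}$. Markov's inequality now gives
\[
|S(y^n)|\le e^{-pL(I_*-3\epsilon)}\le Ae^{-n(I_*-3\epsilon)}.
\]

\smallskip
{\em The probability that $s\in S$.}
Let $F(v)=\E\{\ln\varphi(V,Y)\mid V=v\}$ and $\bar F=\int F\ge L(I_*-\epsilon)$. The function $F$ is bounded and continuous almost everywhere, hence Riemann integrable. Choose a Lipschitz function $F_0\le F$ on $\T^L$ with $\int F_0\ge\bar F-1$.

The coordinates of $\bb$ are rationally independent. By the Kronecker--Weyl theorem, there is $H_0$ such that for every $v$, the average of $F_0(v+h\bb)$ over any $h$-interval of length at least $H_0$ is at least $\bar F-2$. Choose $r$ so large that $\beta_-^r\ge3H_0$ and that $F_0\circ\bg_k$ oscillates by at most one on each cell of $\calD_{k+L+r}$.

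Let $k\ge r$ and $D\in\calD_{k-r}$. By (\ref{cells}), $g_k(D)$ has length between $H_0$ and $(\beta+1)^r$. As $\delta\to0$, the distortion of $g_k$ on $D$ and the error in (\ref{linearize}) vanish, uniformly in $k$, $D$ and the family. So for small $\delta$, the average of $F_0\circ\bg_k$ over $D$ is at least $\bar F-3$.

Let $X_i$ be the average of $F_0\circ\bg_{iL}$ over the cell of $\calD_{iL+L+r}$ that contains $s$. These variables are bounded, and
\[
F(\bg_{iL}(s))\ge X_i-1,\qquad\E\{X_i\mid\calD_{iL-r}\}\ge\bar F-3\quad\mbox{for }iL\ge r.
\]
Fix an integer $d$ with $dL\ge L+2r$. Then $X_{i-d},X_{i-2d},\ldots$ are $\calD_{iL-r}$-measurable. Apply Azuma's inequality in each residue class modulo $d$, omitting the boundedly many $i$ with $iL<r$. It gives $\sum_{i<p}X_i\ge p(\bar F-4)$, except with probability $Ae^{-cp}$.

Given $s$, the $T_i(s)$ are independent bounded variables with means $F(\bg_{iL}(s))$. By Hoeffding's inequality, again except with probability $Ae^{-cp}$,
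\[
\sum_{i<p}\bar T_i(s)\ge p(\bar F-6-K_2)\ge pL(I_*-2\epsilon).\qedhere
\]
\end{proof}

{\em Discussion.} Suppose that $\lambda\le I$, and decrease $\delta$ so that $\delta\le\epsilon$. By (\ref{cells}), each cell of $\calD_n$ has length at least $e^{-n(\lambda+\epsilon)}/3$. Hence
\begin{equation}
\label{count}
S(y^n)\mbox{ consists of at most }Ae^{2\epsilon n}\mbox{ cells.}
\end{equation}
This applies, for example, to any discrete memoryless channel: cut $\T$ into arcs whose lengths are the capacity-achieving input probabilities, and send the label of the arc that contains $\{\beta^t\theta\}$. For separated $\beta$ with $\ln\beta$ at most the capacity, this itinerary is list decodable with an arbitrarily small list exponent. We prove unique decoding only for the Gaussian setting of Section \ref{sys}.

\section{Estimation Above the Threshold SNR}
\label{direct}

We now prove Theorem \ref{thm1}(a). The receiver first splits each observation in two. With its own i.i.d.\ variables $N_t\sim\calN(0,\sigma^2)$ and a constant $\kappa>0$, it forms
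\[
Y_t'=Y_t+\kappa N_t,\qquad Y_t''=Y_t-N_t/\kappa.
\]
The noises in $Y'$ and $Y''$ are independent, with variances $\sigma_1^2=(1+\kappa^2)\sigma^2$ and $\sigma_2^2=(1+\kappa^{-2})\sigma^2$. Let $I'$ be the value of $I$ at noise variance $\sigma_1^2$. Since $Y_t$ is a function of $(Y_t',Y_t'')$, we have $I\le I'+Q/(2\sigma_2^2)$. Fix $\kappa$ so small that $I'>\lambda$. We use $Y'$ to form a list and $Y''$ to select from it. With $\tau,\nu$ from Lemma \ref{dist}, put
\begin{equation}
\label{eps}
\epsilon=\frac{\nu\tau^2}{192K^2\sigma_2^2}.
\end{equation}

\smallskip
{\em Candidates.}
Apply Theorem \ref{thm3} to $\ell$ outputs $Y_t'$. Cut each cell of $S$ into $\lceil e^{2\epsilon\ell}\rceil$ equal parts and take their midpoints. By (\ref{count}), this gives at most $Ae^{4\epsilon\ell}$ candidates. If $s\in S$, one of them satisfies
\begin{equation}
\label{star}
|g_t(s^*)-g_t(s)|\le e^{-2\epsilon\ell},\qquad t<\ell.
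\end{equation}
We discard candidates whose orbit hits an integer in the window. Under (\ref{away}), $s^*$ is not discarded.

\smallskip
{\em Selection.}
Let $u$ be the transmitted vector in the window. Let $u^*$ and $u'$ be vectors that do not depend on the noise in $Y''$, with $\|u^*-u\|\le1$ and $\Delta=\|u'-u\|\ge6$. If $Y''$ is at least as close to $u'$ as to $u^*$, its noise has a component of at least $(\Delta-1)/2-1\ge\Delta/4$ in the direction of $u'-u^*$. So if $\Delta^2\ge\ell\nu\tau^2/K^2$, as in (\ref{far}), then
\begin{equation}
\label{pair}
\Pr\{\|Y''-u'\|\le\|Y''-u^*\|\}\le e^{-\Delta^2/(32\sigma_2^2)}\le e^{-6\epsilon\ell}.
\end{equation}

\smallskip
{\em One refinement step.}
Consider the times $k,\ldots,k+\ell-1$, and let $s=\beta^k\theta$. On each unit interval $[j,j+1)$, $j\in\mathbb{Z}$, the family $g_t(s)=\beta^ts$ yields a list of candidates. Given a current estimate $\hat s$ of $s$, the step collects the candidates of the unit intervals that meet $[\hat s-1,\hat s+1]$. It returns the one whose signal is closest to $Y''$, or returns $\hat s$ if there is none. It always moves the estimate by at most $2$.

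Call the window {\em good} if the following three conditions hold.
\begin{enumerate}
\item The point $s$ belongs to the set $S$ of its own unit interval.
\item Condition (\ref{away}) holds.
\item Every candidate $s'$ with $\beta^{-\ell/2}\le|s'-s|\le3$ has a signal that is strictly farther from $Y''$ than the signal of $s^*$.
\end{enumerate}
Since $s$ is uniform on $[0,\beta^k)$ and $\lceil\beta^k\rceil\le2\beta^k$, Theorem \ref{thm3} shows that the first condition fails with probability at most $Ae^{-c\ell}$. The second fails with probability at most $A\ell e^{-\epsilon\ell}$. For the third, condition on $\theta$ and $Y'$ satisfying the first two, and let $\ell$ be large. By (\ref{close}), Lemma \ref{dist}(i) and (\ref{far}), the bound (\ref{pair}) applies to each such $s'$. So the third condition fails with probability at most $Ae^{4\epsilon\ell}e^{-6\epsilon\ell}$. Enlarging $A$ to cover small $\ell$, we obtain
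\begin{equation}
\label{good}
\Pr\{\mbox{the window is not good}\}\le Ae^{-c\ell}\qquad\mbox{for all }k,\ell.
\end{equation}

Goodness does not refer to $\hat s$. On a good window, any $\hat s$ with $|\hat s-s|\le1$ leads to an output within $\beta^{-\ell/2}$ of $s$, because the collected candidates include $s^*$ and all lie within $3$ of $s$. In terms of $\theta$, the step improves an accuracy of $\beta^{-k}$ to an accuracy of $\beta^{-k-\ell/2}$.

\smallskip
{\em The estimator.}
Start with the estimate $\frac12$ and $k_0=0$. At step $i$, use the window that starts at $k_i$ and has length $\ell_i=n-k_i$. Set $k_{i+1}=k_i+\lfloor\ell_i/2\rfloor$, and stop when $n-k_i\le1$.

Given an integer $d\ge1$, let $i$ be the first index with $n-k_i\le d$. The earlier windows have distinct lengths greater than $d$. By (\ref{good}), they are all good except with probability $Ae^{-cd}$. In that case, the error before step $i$ is at most $\beta^{-k_i}\le\beta^{d-n}$. The remaining steps move the estimate by at most $2\sum_{k\ge k_i}\beta^{-k}$ in total. Hence
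\[
\Pr\{|\hat\theta_n-\theta|>A\beta^{d-n}\}\le Ae^{-cd},
\]
which gives (\ref{tail}).

For the statement on complexity, use $\ell_i=\min\{n-k_i,\ell_{\max}\}$ instead. There are at most $n$ steps, so the failure probability grows by at most $Ane^{-c\ell_{\max}}$. This is at most $An^{-p}$ for a suitable $\ell_{\max}=O(\ln n)$. By (\ref{Sdef}), each step requires $e^{O(\ell_{\max})}=n^{O(1)}$ arithmetic operations and evaluations of $\varphi$ and $f$. \qed

\section{Breakdown Below the Threshold SNR}
\label{converse}

We turn to Theorem \ref{thm1}(b). The idea is that any exponentially accurate estimate could be refined, by Theorem \ref{thm3}, until it carried more than $nI$ nats.

We first establish an information bound for both recursions, with $\theta$ uniform. Let $\imath_t=\ln w(\{s_t\},Y_t)$. For every $\epsilon>0$,
\begin{equation}
\label{lln}
\Pr\Big\{\sum_{t<n}\imath_t>n(I+\epsilon)\Big\}\to0.
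\end{equation}
To see this, let $\imath_t^T$ be $\imath_t$ clipped to $[-T,T]$, so that $\imath_t\le\imath_t^T+(\imath_t-T)_+$. The conditional mean of $\imath_t^T$ given $\theta$ is a bounded, almost everywhere continuous function of $\{s_t\}$. Its integral tends to $I$ as $T\to\infty$. By equidistribution and independence of the noise, $\frac1n\sum\imath_t^T$ converges in probability to this integral. Since the densities of the $\{s_t\}$ are uniformly bounded, $\sup_t\E(\imath_t-T)_+\to0$ as $T\to\infty$. Markov's inequality then gives (\ref{lln}).

Outside the event in (\ref{lln}), the joint density of $(\theta,Y^n)$ with respect to $\mathrm{d}\theta\dd P_Y^n$ is at most $Ae^{n(I+\epsilon)}$. So any sets $\Theta(y^n)$ of parameter values, which may also depend on private randomness, satisfy
\begin{equation}
\label{info}
\Pr\{\theta\in\Theta(Y^n)\}\le o(1)+Ae^{n(I+\epsilon)}\sup|\Theta(y^n)|.
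\end{equation}

Now let $\lambda>I$ and $R>0$. Choose $0<\alpha<1$ with $\alpha\lambda<R$, and $\epsilon>0$ with $2\epsilon<\alpha(\lambda-I)$. Put $k=\lfloor\alpha n\rfloor$. Given an estimator, apply Theorem \ref{thm3} to $Y_k,\ldots,Y_{n-1}$ on the three unit intervals that meet $[\beta^k\hat\theta_n-1,\beta^k\hat\theta_n+1]$. Let $\Theta(Y^n)$ be the union of the three resulting sets, scaled by $\beta^{-k}$. Here $I_*=I$, so
\[
|\Theta(Y^n)|\le Ae^{-k\lambda-(n-k)(I-\epsilon)}.
\]
If $|\hat\theta_n-\theta|\le e^{-nR}$ and $\beta^k\theta$ lies in the set $S$ of its own unit interval, then $\theta\in\Theta(Y^n)$. The latter condition fails with probability at most $Ae^{-c(n-k)}$. By (\ref{info}),
\begin{equation}
\label{breakdown}
\Pr\{|\hat\theta_n-\theta|\le e^{-nR}\}\le o(1)+Ae^{2\epsilon n-k(\lambda-I)}\to0.
\end{equation}

Finally, let $R>\lambda$. Choose $\epsilon>0$ with $\lambda+2\epsilon<R$, fix a positive integer $m$, and put $\theta_i=\theta+3ie^{-nR}$ for $0\le i<m$. If (\ref{away}) holds with $\ell=n$, then (\ref{close}) shows that the output laws at these $m$ points are within $o(1)$ of each other in total variation. The events $\{|\hat\theta_n-\theta_i|\le e^{-nR}\}$ are disjoint, so the $m$ success probabilities sum to at most $1+o(1)$. Averaging over $\theta$ bounds the overall success probability by $1/m+o(1)$. Since $m$ is arbitrary, it tends to zero. \qed

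\section{Extension to a Modulator with Long-Range Memory}
\label{powers}

The recursion (\ref{pow}) remembers its initial state and uses it as the slope. It is of the general long-memory form $s_{t+1}=q_t(s_0,\ldots,s_t)$ mentioned in \cite{me23}. To prove Theorem \ref{thm2}, we first check that it locally gives regular families.

Take $s=s_k=\theta^{k+1}$ as the variable. Then $s_{k+t}=g_t(s)=s^{1+t/(k+1)}$, and
\[
\frac{g_{t+1}'}{g_t'}=\theta\cdot\frac{k+t+2}{k+t+1},\qquad0\le\frac{g_t''}{(g_t')^2}\le\frac1s.
\]
Hence, for every $\beta>1$ and $\delta>0$, there is a bounded open interval $O_\beta\ni\beta$ with the following property. For all large $k$, the family $(g_t)$ is $(\beta,\delta)$-regular on every unit interval $[j,j+1)$ that meets $\{\theta^{k+1}:\theta\in O_\beta\}$. On such an interval, $\mathrm{d}\theta/\mathrm{d}s$ varies by a factor of at most $2$. So when $\beta$ is separated, Theorem \ref{thm3} also holds there with $\theta$, rather than $s$, uniformly distributed.

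\smallskip
{\em Proof of Theorem \ref{thm2}(a).}
Split the observations as in Section \ref{direct}, with $I'>\ln a'$. Take $\tau,\nu$ from Lemma \ref{dist}(ii) and $\epsilon$ from (\ref{eps}). Every separated $\beta\in[a,a']$ lies in an interval $\{\theta:\theta^{k+1}\in[j,j+1)\}$ on which Theorem \ref{thm3} and (\ref{count}) apply, with this $\beta$ and $\epsilon$. There are countably many pairs $(k,j)$. We thus obtain intervals $J_1,J_2,\ldots$ that cover almost all of $[a,a']$, with starting times $k_i$ and constants $A_i,c_i$.

For each $i$, form the candidates of Section \ref{direct} from $Y_{k_i}',\ldots,Y_{n-1}'$, and regard them as values of $\theta$. There are at most $A_ie^{4\epsilon n}$ of them. The estimator pools the lists that have $i\le n$, $k_i<n$ and at most $e^{5\epsilon n}$ members. It keeps the candidates that lie in $[a,a']$ and whose first $n$ states avoid the integers. Among these, it returns the one whose signal is closest to $(Y_0'',\ldots,Y_{n-1}'')$, or returns $a$ if there is none.

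For almost every $\theta\in J_i\cap(a,a')$, the following hold for all large $n$.
\begin{enumerate}
\item Given $\theta$, the $i$-th set $S$ misses the true state with probability at most $e^{-c_in/2}$. This follows from Theorem \ref{thm3}, Markov's inequality and the Borel--Cantelli lemma.
\item Condition (\ref{away}) holds with $\ell=n$, again by the Borel--Cantelli lemma.
\item The conclusion of Lemma \ref{dist}(ii) holds.
\end{enumerate}
Fix such a $\theta$ and a large $n$. The $i$-th list is then pooled. If $S$ contains the true state, (\ref{star}) provides a candidate $\theta^*$ whose states are within $e^{-2\epsilon(n-k_i)}$ of those of $\theta$ for $k_i\le t<n$. The same holds for $t<k_i$, since the difference between two orbits increases with $t$. This candidate is kept, and $\|u^*-u\|\le1$ by (\ref{close}).

Every kept candidate $\theta'$ with $|\theta'-\theta|>\theta^{-(1-\eta)n}$ satisfies (\ref{far}). By (\ref{pair}), the probability of an anomaly is at most
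\[
e^{-c_in/2}+ne^{5\epsilon n}e^{-6\epsilon n},
\]
which decays exponentially. \qed

\smallskip
{\em Proof of Theorem \ref{thm2}(b).}
We may assume that $\hat\theta_n\in[a,a']$. Choose $0<\alpha<1$ with $\alpha\ln a'<R$, and $\epsilon>0$ with $2\epsilon<\alpha(\ln a-I)$. Put $k=\lfloor\alpha n\rfloor$. For each separated $\beta\in[a,a']$, take $\delta$ from Theorem \ref{thm3} and the corresponding interval $O_\beta$. Countably many of these intervals cover almost all of $[a,a']$. It therefore suffices to prove, for each of them, that
\begin{equation}
\label{local}
\Pr\{\theta\in O_\beta,\ |\hat\theta_n-\theta|\le e^{-nR}\}\to0.
\end{equation}

On this event, $|\hat\theta_n^{k+1}-\theta^{k+1}|\le(k+1)(a')^ke^{-nR}\le1$ for large $n$. At most three unit intervals meet both $[\hat\theta_n^{k+1}-1,\hat\theta_n^{k+1}+1]$ and the image of $O_\beta$. Apply Theorem \ref{thm3} to $Y_k,\ldots,Y_{n-1}$ on each of them. Let $\Theta(Y^n)$ be the set of $x\in[a,a']$ for which $x^{k+1}$ lies in one of the resulting sets. The derivative of $x^{k+1}$ is at least $a^k$, so
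\[
|\Theta(Y^n)|\le Aa^{-k}e^{-(n-k)(I-\epsilon)}.
\]
The probability in (\ref{local}) is at most $\Pr\{\theta\in\Theta(Y^n)\}+Ae^{-c(n-k)}$. By (\ref{info}), this tends to zero, as in (\ref{breakdown}) with $\ln a$ in place of $\lambda$. \qed

\section*{Appendix A}
\subsection*{Almost Every Slope Is Separated}

Fix $H$, $a>1$, and radii $1/a<r_1<r_2<1$. Let $P\ne0$ be an integer polynomial of degree $d<n$ with coefficients in $[-H,H]$, and put $P^*(z)=z^dP(1/z)$. Then $|P(\beta)|\ge|P^*(1/\beta)|$, $|P^*(0)|\ge1$, and $|P^*|\le H/(1-r_2)$ on $|z|\le r_2$. By Jensen's formula, $P^*$ has at most $m$ zeros in $|z|<r_1$, where $m$ does not depend on $P$ or $n$.

Divide $P^*$ by the Blaschke product of these zeros for the disc $|z|<r_1$. The quotient has no zeros in this disc, obeys the same upper bound there, and has modulus at least one at the origin. By Harnack's inequality, its modulus is at least a positive constant on $|z|\le1/a$. The Blaschke factor of a zero $z_i$ has modulus at least $|z-z_i|/2$. Hence
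\[
|P^*(z)|\ge c\,(4H+2)^{-mn}
\]
for all $z\in(0,1/a)$ at distance at least $(4H+2)^{-n}$ from these zeros.

There are at most $(2H+1)^n$ polynomials, so the excluded points have total measure at most $2m2^{-n}$. By the Borel--Cantelli lemma, almost every $\beta>a$ satisfies (\ref{sep}) for all large $n$. If $\beta$ is also transcendental, increasing $K_H$ covers the remaining $n$. Finally, let $H\to\infty$ and $a\to1$ along sequences.

\section*{Appendix B}
\subsection*{Proof of Lemma \ref{dist}}

Fix $1<a<a'$, and put $\Gamma=(1+a')^4$ and $\tau=1/(4\Gamma)$. Consider all sequences
\[
d_t=h_1x_1^t+h_2x_2^t,\qquad x_1,x_2\in[a,a'],\quad|h_1|,|h_2|\le3a'.
\]
Let $N_t$ be the integer nearest to $d_t$, with ties broken upwards, and call $(N_t)_{t<n}$ the pattern of the sequence. We claim that for every $\zeta>0$, there is $\nu>0$ such that the $(\tau,\nu)$-sparse sequences have at most $Ae^{\zeta n}$ patterns.

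The difference $e_t=d_t-\tilde d_t$ of two such sequences satisfies a linear recurrence of order four with roots in $[a,a']$. Hence $|e_t|\le\Gamma\max_{1\le i\le4}|e_{t-i}|$. If the two patterns agree at times $t-4,\ldots,t-1$, it follows that $|N_t-\tilde N_t|\le\Gamma+1$. If, in addition, both sequences are within $\tau$ of the integers at times $t-4,\ldots,t$, then
\[
|N_t-\tilde N_t|\le2\tau(\Gamma+1)<1,
\]
so $N_t=\tilde N_t$.

Now fix the set $E$ of at most $\nu n$ times at which $|d_t|_\T>\tau$. There are boundedly many choices of $N_0,\ldots,N_3$. Given its predecessors, each later $N_t$ has at most $\Gamma+2$ possible values, and only one if $E$ misses $\{t-4,\ldots,t\}$. The number of patterns is therefore at most
\[
A(\Gamma+2)^{5\nu n}\sum_{i\le\nu n}\binom ni,
\]
which proves the claim for small $\nu$. Note that two sequences with the same pattern satisfy $|e_t|\le1$ for all $t<n$.

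For part (i), take $\zeta=\frac14\ln a$. Suppose that $h\beta^t$ and $\tilde h\tilde\beta^t$ have the same pattern, where $\beta,\tilde\beta\in[a,a']$ and $|h|\ge\beta^{-n/2}$. Then
\[
|h|\beta^{n-2}|\beta-\tilde\beta|=|e_{n-1}-\tilde\beta e_{n-2}|\le1+a',
\]
so $|\beta-\tilde\beta|\le Aa^{-n/2}$. Choose one representative of each pattern. The slopes in $[a,a']$ that violate (i) at length $n$ are then covered by intervals of total length at most $Ae^{\zeta n}a^{-n/2}$, which is summable. Apply the Borel--Cantelli lemma, and exhaust $(1,\infty)$ by countably many intervals $[a,a']$.

For part (ii), take $\zeta=\frac\eta4\ln a$. Suppose that $\theta^{t+1}-\theta'^{\,t+1}$ and $x^{t+1}-x'^{\,t+1}$ have the same pattern, with all four bases in $[a,a']$. Apply to $(e_t)$ the third-order difference operator whose roots are $\theta',x,x'$. Only the term $\theta^{t+1}$ survives, and at $t=n-4$ we obtain
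\[
\theta^{n-3}\,|\theta-\theta'|\,|\theta-x|\,|\theta-x'|\le\Gamma.
\]
If $|\theta-\theta'|\ge\theta^{-(1-\eta)n}$, then $\theta$ lies within $Aa^{-\eta n/2}$ of $x$ or of $x'$. Choose one representative $(x,x')$ of each pattern. The values of $\theta$ that violate (ii) at length $n$ are then covered by intervals of total length at most $Ae^{\zeta n}a^{-\eta n/2}$. The Borel--Cantelli lemma completes the proof. \qed

\end{document}
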